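\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\al}{\alpha}
\newcommand{\Vp}{V_{\rm pol}}
\newcommand{\Ve}{V_{\rm eff}}

\begin{document}
\title{\Large\bf Critical Matrix Models with Real Exponents\\ from a Binomial Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main result of Akemann and Vernizzi on
one-matrix models with a nonpolynomial action. For an integer $m\geq1$
and noninteger $\ka$ with $2m-1<\ka<2m+1$, an even polynomial of degree
$2m$ plus a multiple of $|\la|^\ka$ can be tuned so that the large-$N$
eigenvalue density vanishes like $|\la|^{\ka-1}$ at the origin. The
polynomial part supplies the $m$ terms that are missing from a binomial
series for the resolvent. This gives all critical couplings in closed
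form, and shows that the density is positive and globally minimizes the
free energy. Among models with a bounded density on a given symmetric
interval, the critical potential of this form is unique, and no even
polynomial with fewer terms will do. No hypergeometric identity,
singular integral inversion or induction on $m$ is needed.
\end{abstract}

\section{Introduction}\label{intro}

In matrix models of chiral symmetry breaking the eigenvalue density at
the origin plays the role of the order parameter. A critical point is
then characterized by the power with which $\rho(\la)$ vanishes at
$\la=0$. Polynomial potentials only produce even integer powers
\cite{CM,ADMN}. Akemann and Vernizzi \cite{AV} found that one additional
term $|\la|^\ka$ gives $\rho(\la)\sim|\la|^{\ka-1}$ for any noninteger
$\ka>1$, and they determined the minimal critical models. This is the
main result of their paper, obtained in its Section 4, and it is our
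subject here. Their separate results on Bessel universality away from
criticality and on the spectral edge are neither used nor reproved.

The derivation in \cite{AV} goes from the potential to the density. The
saddle-point equation is solved for a pure power $|\la|^\ka$, and the
solution is expanded at the origin with hypergeometric transformation
formulas. The known solution for a general polynomial is added and $m$
Taylor coefficients are cancelled. An induction based on a further
hypergeometric identity brings the sum into compact form. For general
$m$ the couplings are left as the solution of a triangular linear
system. At the same time Janik \cite{Janik} treated $1<\ka<2$ along
similar lines, using the two powers $|\la|^\ka$ and $|\la|^{2\ka}$. We
know of no simpler derivation in the later literature. In both papers
the density is a sum of terms of opposite signs, so its positivity is a
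separate question. Indeed, Janik reports that positivity fails for his
potentials when $\ka$ is raised beyond $2$.

We go from the density to the potential. We start from a positive
integral whose behavior at the origin is evident and whose moments take
one line to compute. When the moment series of the resolvent is extended
by $m$ terms of negative index, one differentiation turns it into the
binomial series of $(z^2-1)^{-1/2}$. The added terms give the polynomial
part of the potential, and the constant of integration gives the
coupling of $|\la|^\ka$. The square root is imaginary on the support,
which is the saddle-point equation. It is positive to the right of the
support, which is the inequality needed for a global minimum. That
inequality, and positivity for general $m$, were not checked in
\cite{AV}.

The ansatz is modelled on Ullman's density, which solves the pure power
case and is classically written as an average of rescaled arcsine laws
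\cite{Rakh,MS}, \cite[Section IV.5]{ST}. A related representation of the
resolvent was used for critical points at the edge in \cite{ABM}. Our
density is proportional to $\la^{2m}$ times Ullman's integral at the
shifted index $\ka-2m$. For $m=1$ this shift was already noticed in the
Appendix of \cite{AV}, as a limit of the two-cut solution. None of these
results is assumed below.

Section \ref{model} defines the model and states the result. The
critical models are constructed in Section \ref{multi}, and Section
\ref{minimal} shows that they are minimal and unique. In Section
\ref{recover} we recover the formulas of \cite{AV}, and we conclude in
Section \ref{con}. The Appendix recalls the standard passage from finite
$N$ to the variational problem, including mass terms and the chiral
ensemble.

\section{The model and its critical potentials}\label{model}

The partition function is
\begin{equation}\label{Z}
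{\cal Z}=\int_{\mathbb R^N}\prod_{i=1}^N
\left(d\la_i\,h(\la_i)\,e^{-NV(\la_i)}\right)\prod_{i<j}(\la_i-\la_j)^2 ,
\qquad
h(\la)=|\la|^{2\al}\prod_{f=1}^{N_f}(\la^2+m_f^2),
\end{equation}
where $N_f$ and $2\al>-1$ are fixed and the real masses $m_f$ stay
bounded as $N\to\infty$. The potentials of interest are
\begin{equation}\label{pot}
V(\la)=\Vp(\la)+g|\la|^\ka ,\qquad
\Vp(\la)=\sum_{j=1}^m\frac{g_{2j}}{2j}\,\la^{2j} .
\end{equation}

We need one general fact \cite[Theorems I.1.3 and I.3.3]{ST}. Let $V$ be
continuous and confining, that is $V(\la)/\ln|\la|\to\infty$ as
$|\la|\to\infty$. Then the free energy
\begin{equation}\label{F}
{\cal F}[\nu]=\iint d\nu(\la)\,d\nu(\mu)\,K(\la,\mu),\qquad
K(\la,\mu)=\tfrac12V(\la)+\tfrac12V(\mu)-\ln|\la-\mu| ,
\end{equation}
has a unique minimizer among probability measures. A bounded probability
density $\rho$ of compact support is this minimizer if and only if
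\begin{equation}\label{Veff}
\Ve(\la)\equiv V(\la)-2\int d\mu\,\rho(\mu)\ln|\la-\mu|
\end{equation}
equals a constant on the support and is at least that constant
elsewhere. We then call $\rho$ the spectral density of $V$. It is the
large-$N$ eigenvalue density of eq.~(\ref{Z}) for all $\al$ and $m_f$,
see the Appendix.

If $V(\la)$ has the spectral density $\rho(\la)$, then $V(\la/c)$ has
the spectral density $\rho(\la/c)/c$. A support $[-c,c]$ can therefore
be normalized to $[-1,1]$. We shall use the numbers
$b_k=4^{-k}\binom{2k}{k}$, which satisfy
\begin{equation}\label{b}
b_k=\frac2\pi\int_0^1\frac{t^{2k}\,dt}{\sqrt{1-t^2}}\ ,\qquad
\sum_{k=0}^\infty b_k\,t^{2k}=\frac1{\sqrt{1-t^2}}\quad(|t|<1).
\end{equation}
With $B$ denoting the Beta function, the result reads as follows.

\medskip\noindent{\bf Theorem.} {\it Let $m\geq1$ be an integer and let
$2m-1<\ka<2m+1$, $\ka\neq2m$.

\smallskip\noindent{\rm(i)} The potential (\ref{pot}) with couplings
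\begin{equation}\label{couplings}
g_{2j}=\frac{2\ka}{2j-\ka}\,\frac{b_{m-j}}{b_m}\ ,\qquad
g=\frac1{b_m}\cot\left[\frac{\ka\pi}2\right]
B\left(m+\frac{1-\ka}2,\frac12\right)
\end{equation}
is confining. Its spectral density has support $[-1,1]$, where it equals
\begin{equation}\label{rho}
\rho(\la)=\frac{\ka}{\pi b_m}\,|\la|^{\ka-1}
\int_{|\la|}^1\frac{t^{2m-\ka}\,dt}{\sqrt{1-t^2}}\ .
\end{equation}
At the origin,
\begin{equation}\label{origin}
\rho(\la)=C|\la|^{\ka-1}+{\cal O}(\la^{2m}),\qquad
C=\frac{g\ka}{2\pi}\tan\left[\frac{\ka\pi}2\right]>0 .
\end{equation}

\noindent{\rm(ii)} Let $\tilde V$ be a confining potential made of a
term $\tilde g|\la|^\ka$ and an even polynomial of any degree without
constant term. Suppose that it has a bounded spectral density
$\tilde\rho$ with support $[-1,1]$, and that
$\tilde\rho(\la)={\cal O}(|\la|^{\ka-1})$ at the origin. Then the
polynomial has at least $m$ nonzero terms. If its degree is at most
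$2m$, then $\tilde V$ is the potential in {\rm(i)}.}

\section{Multicritical behavior at the origin}\label{multi}

To prove (i) we define $\rho$ by eq.~(\ref{rho}). It is positive for
$0<|\la|<1$. Since $2m-\ka>-1$ the integral converges at $t=0$, and so
$\rho$ is bounded. Writing $\int_{|\la|}^1=\int_0^1-\int_0^{|\la|}$
gives the expansion in eq.~(\ref{origin}) with
\begin{equation}\label{C}
C=\frac{\ka}{\pi b_m}\int_0^1\frac{t^{2m-\ka}\,dt}{\sqrt{1-t^2}}
=\frac{\ka}{2\pi b_m}\,B\left(m+\frac{1-\ka}2,\frac12\right).
\end{equation}
By the definition of $g$ this is the stated value. It remains to
identify the potential that belongs to $\rho$.

Exchanging the two integrations and using eq.~(\ref{b}), we find the
moments
\begin{equation}\label{moments}
\int_{-1}^1d\la\,\la^{2n}\rho(\la)
=\frac{2\ka}{\pi b_m}\int_0^1\frac{t^{2m-\ka}\,dt}{\sqrt{1-t^2}}\,
\frac{t^{\ka+2n}}{\ka+2n}
=\frac{\ka}{\ka+2n}\,\frac{b_{m+n}}{b_m}\ .
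\end{equation}
In particular $\rho$ is normalized. For $|z|>1$ its resolvent is
\begin{equation}\label{G}
G(z)\equiv\int_{-1}^1d\mu\,\frac{\rho(\mu)}{z-\mu}
=\frac{\ka}{b_m}\sum_{n=0}^\infty\frac{b_{m+n}}{\ka+2n}\,z^{-2n-1} .
\end{equation}
The summand also makes sense for $n=-1,\ldots,-m$. By
eq.~(\ref{couplings}), {\it these missing terms add up to
$-\frac12\Vp'(z)$}. We therefore define in the open first quadrant, with
principal branches,
\begin{equation}\label{Phi}
\Phi(z)\equiv z^{1-\ka}\left(G(z)-\tfrac12\Vp'(z)\right)
=\frac{\ka}{b_m}\sum_{n=-m}^\infty b_{m+n}\,\frac{z^{-\ka-2n}}{\ka+2n}\ ,
\end{equation}
where the series holds for $|z|>1$. Differentiation removes the
denominators and leaves the complete binomial series (\ref{b}):
\begin{equation}\label{ODE}
\Phi'(z)=-\frac{\ka}{b_m}\,\frac{z^{2m-\ka}}{\sqrt{z^2-1}}\ .
\end{equation}
By analyticity this holds in the whole quadrant. We now read it along
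the two axes.

Consider first the positive real axis. The singularity of
eq.~(\ref{ODE}) at $z=1$ is integrable, so $\Phi$ and $G$ extend
continuously to all $\la>0$. For $\la\geq1$ they are real. On $(0,1)$
the square root becomes $i\sqrt{1-\la^2}$, and integrating from $1$
gives
\begin{equation}\label{boundary}
\Phi(1)-\Phi(\la)=
\begin{cases}
i\pi\la^{1-\ka}\rho(\la), & 0<\la\leq1,\\[1ex]
\displaystyle\frac{\ka}{b_m}\int_1^\la\frac{t^{2m-\ka}\,dt}{\sqrt{t^2-1}}\ ,
& \la>1 .
\end{cases}
\end{equation}
The $\la$-derivative of $\int d\mu\,\rho(\mu)\ln|\la+i\epsilon-\mu|$ is
${\rm Re}\,G(\la+i\epsilon)$. As $\epsilon\downarrow0$ the integral
converges by monotone convergence, and its derivative converges locally
uniformly on $\la>0$. Hence
\begin{equation}\label{force}
\Ve'(\la)=V'(\la)-2\,{\rm Re}\,G(\la+i0)
=\la^{\ka-1}\left(g\ka-2\,{\rm Re}\,\Phi(\la)\right),\qquad\la>0 .
\end{equation}
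By eq.~(\ref{boundary}) this vanishes for $0<\la\leq1$ and is positive
for $\la>1$, provided that
\begin{equation}\label{gPhi}
g\ka=2\Phi(1).
\end{equation}

The imaginary axis supplies exactly this relation. Since $2m-\ka>-1$,
the singularity of eq.~(\ref{ODE}) at $z=0$ is integrable too. Thus
$\Phi$ is continuous in the closed quadrant, and eq.~(\ref{boundary})
gives $\Phi(0)=\Phi(1)-i\pi C$. Because $\rho$ and $\Vp$ are even,
$G-\frac12\Vp'$ is purely imaginary at $z=iy$, $y>0$. It follows that
$e^{i\ka\pi/2}\Phi(iy)$ is real. Letting $y\to0$ we obtain
\begin{equation}\label{phase}
\Phi(1)\sin\left[\frac{\ka\pi}2\right]
-\pi C\cos\left[\frac{\ka\pi}2\right]=0 .
\end{equation}
With $C=\frac{g\ka}{2\pi}\tan[\frac{\ka\pi}2]$ this is eq.~(\ref{gPhi}).

The continuous even function $\Ve$ is therefore constant on $[-1,1]$ and
strictly larger outside. By eqs.~(\ref{boundary}) and (\ref{force}) it
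grows at least like a positive multiple of $|\la|^\ka$, so $V$ is
confining. The criterion of Section \ref{model} shows that $\rho$ is its
spectral density. This proves (i).

\section{Minimality and uniqueness}\label{minimal}

Let $f$ be a bounded real function on $[-1,1]$, of any sign and
normalization. We say that $f$ solves the potential $W$ if
$W(\la)-2\int d\mu\,f(\mu)\ln|\la-\mu|$ is constant on $[-1,1]$. This
relation is linear in the pair $(f,W)$.

A potential has at most one bounded solution, up to sets of measure
zero. Indeed, let $f$ solve $W=0$. Put $\la=\cos\theta$, $\mu=\cos\phi$
and integrate against $\cos n\theta$, using the classical Fourier
coefficients
\begin{equation}
\frac1\pi\int_0^\pi d\theta\,\cos n\theta\,\ln|\cos\theta-\cos\phi|
=-\frac{\cos n\phi}{n}\ ,\qquad n\geq1 .
\end{equation}
All cosine coefficients of $f(\cos\phi)\sin\phi$ with $n\geq1$ then
vanish, so this function is constant. As $f$ is bounded, the constant is
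zero.

The solution for a single power is the case $m=0$, $\Vp=0$ of the
previous section. Replacing $\ka$ by any $p>1$ that is not an odd
integer, eq.~(\ref{rho}) becomes the bounded function
\begin{equation}\label{up}
u_p(\la)=\frac p\pi\,|\la|^{p-1}\int_{|\la|}^1\frac{t^{-p}\,dt}{\sqrt{1-t^2}}
=c_p|\la|^{p-1}+\frac p\pi\sum_{k=0}^\infty\frac{b_k\,\la^{2k}}{p-2k-1}\ .
\end{equation}
Here we have integrated eq.~(\ref{b}) term by term for $0<|\la|<1$, and
the value of the constant $c_p$ will not matter. The steps from
eq.~(\ref{moments}) to eq.~(\ref{force}) did not use the continuity of
$\Phi$ at the origin, so they apply unchanged. They show that $u_p$
solves $\frac2p\Phi(1)|\la|^p$. This multiple is nonzero, because for
$m=0$ all coefficients in eq.~(\ref{Phi}) are positive.

Now let $W$ be a linear combination of powers $|\la|^p$ with $p\in S$,
where $S\subset\{\ka,2,4,6,\ldots\}$ has at most $m$ elements. Suppose
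that $W$ has a bounded solution $f={\cal O}(|\la|^{\ka-1})$. We claim
that $f=0$ and $W=0$. By the above, $f=\sum_{p\in S}w_pu_p$, where $w_p$
is a positive multiple of the coefficient of $|\la|^p$ in $W$. None of
the exponents $p-1$ is an even integer, and $\ka-1>2m-2$. So the
coefficients of $1,\la^2,\ldots,\la^{2m-2}$ coming from the series in
eq.~(\ref{up}) must vanish. In other words,
\begin{equation}
R(s)\equiv\sum_{p\in S}\frac{p\,w_p}{p-s}
\end{equation}
has the $m$ zeros $s=1,3,\ldots,2m-1$. The numerator of this rational
function has degree at most $m-1$. Hence $R$ vanishes identically, and
so do all $w_p$. This proves the claim.

Since $\tilde\rho\neq0$, the claim shows that $\tilde V$ contains at
least $m+1$ powers, of which at least $m$ are polynomial. Suppose next
that its polynomial part has degree at most $2m$. We have $g\neq0$ by
eq.~(\ref{origin}), and the claim applies to
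\begin{equation}
W=\tilde V-\frac{\tilde g}{g}\,V\ ,\qquad
f=\tilde\rho-\frac{\tilde g}{g}\,\rho\ .
\end{equation}
Both therefore vanish. The two densities are normalized, so $\tilde g=g$
and $\tilde V=V$. This proves (ii).

\section{Recovering the hypergeometric form and the scaling law}\label{recover}

The proof is complete, and this section only translates the result into
the notation of \cite{AV}. Put $H=1/B(\frac\ka2,\frac12)$. The
reflection formula for the Gamma function turns the value of $g$ in
eq.~(\ref{couplings}) into
\begin{equation}\label{gH}
gH=\frac1{b_m}\prod_{l=1}^m\frac{2l-1-\ka}{2l-\ka}\ .
\end{equation}
The two simplest critical models thus have
\begin{align}
m=1:&\quad g_2=\frac{4\ka}{2-\ka}\ ,\quad gH=\frac{2(1-\ka)}{2-\ka}\ ,\\
m=2:&\quad g_2=\frac{8\ka}{3(2-\ka)}\ ,\quad g_4=\frac{16\ka}{3(4-\ka)}\ ,\quad
gH=\frac{8(1-\ka)(3-\ka)}{3(2-\ka)(4-\ka)}\ .
\end{align}
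These values solve the normalization and criticality conditions given
for the two examples in \cite{AV}, at $c=1$.

For general $m$ set $a=m+\frac{1-\ka}2$. Inserting the series (\ref{b})
into the remainder in eq.~(\ref{origin}) gives
\begin{equation}
\rho(\la)=C|\la|^{\ka-1}-\frac{\ka\,\la^{2m}}{2\pi a\,b_m}
\sum_{k=0}^\infty\frac{a}{a+k}\,b_k\la^{2k} .
\end{equation}
The sum is the defining series of $F(\frac12,a;a+1;\la^2)$. Using
eq.~(\ref{gH}) and the telescoping product
$\prod_{l=1}^m\frac{2l-1-\ka}{2l+1-\ka}=\frac{1-\ka}{2a}$, we get
\begin{equation}
\rho(\la)=\frac{g\ka}{2\pi}\tan\left[\frac{\ka\pi}2\right]|\la|^{\ka-1}
+\frac{g\ka H}{\pi(\ka-1)}\,\la^{2m}
F\left(\tfrac12,a;a+1;\la^2\right)
\prod_{l=1}^m\frac{2l-\ka}{2l+1-\ka}\ .
\end{equation}
This is the final formula (4.20) of \cite{AV} at $c=1$. Any other
endpoint is restored by the rescaling of Section \ref{model}, which
multiplies $g_{2j}$ by $c^{-2j}$ and $g$ by $c^{-\ka}$.

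The microscopic variable $\xi=N^{1/\ka}\la$ was inferred in \cite{AV}
from an approximate differential equation. It can also be read off by
counting levels with the density $N\rho$, as in \cite{Janik}. For fixed
$\xi>0$, eq.~(\ref{origin}) gives
\begin{equation}
N\int_0^{\xi N^{-1/\ka}}d\la\,\rho(\la)
=\frac C\ka\,\xi^\ka+{\cal O}\left(N^{1-(2m+1)/\ka}\right).
\end{equation}
The error tends to zero, and no other power of $N$ in the upper limit
leads to a finite nonzero result.

\section{Conclusions}\label{con}

For every noninteger $\ka>1$ the minimal multicritical model of
\cite{AV} follows from the single identity (\ref{ODE}). On the real axis
it gives the saddle-point equation and the inequality outside the
support. Comparing the two axes at the origin gives the factor
$\tan[\ka\pi/2]$. Minimality and uniqueness within the bounded one-cut
class follow from the same calculation at $m=0$, by counting the zeros
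of a rational function.

All of this concerns the macroscopic density and the scale that it
determines. The exact correlation functions on that scale were left open
in \cite{AV}, and we make no statement about them.

\appendix
\section{The large-$N$ limit}

For completeness we recall the standard argument \cite{Joh},
\cite[Chapter 6]{Deift} by which the spectral density $\rho$ of a
confining potential is the limit of
$\nu_N=\frac1N\sum_i\delta_{\la_i}$, keeping track of the factor $h$.

With $E_N=N^{-2}\sum_{i\neq j}K(\la_i,\la_j)$, the integrand of
eq.~(\ref{Z}) equals $e^{-N^2E_N}\prod_ih(\la_i)e^{-V(\la_i)}$. Jensen's
inequality for the measure $\prod_i\rho(\la_i)d\la_i$ gives
\begin{equation}
\ln{\cal Z}\geq-N(N-1){\cal F}[\rho]+N\int d\la\,\rho\ln\frac{he^{-V}}{\rho}
=-N^2{\cal F}[\rho]+{\cal O}(N).
\end{equation}
Since $\int d\la\,he^{-V}$ is bounded, the event
$E_N>{\cal F}[\rho]+\epsilon$ has probability at most
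$e^{-\epsilon N^2+{\cal O}(N)}$. By the Borel--Cantelli lemma,
$\limsup E_N\leq{\cal F}[\rho]$ almost surely.

We have $K(\la,\mu)\geq\frac12\psi(\la)+\frac12\psi(\mu)$, where
$\psi(\la)=V(\la)-\ln(1+\la^2)$ is bounded below and tends to infinity.
The sequence $\nu_N$ is therefore almost surely tight. For each $M>0$
the function $\min(K,M)$ is bounded and continuous, and
\begin{equation}
\iint d\nu_N\,d\nu_N\,\min(K,M)\leq E_N+\frac MN\ .
\end{equation}
Letting first $N$ and then $M$ tend to infinity, we see that every weak
limit point $\nu$ satisfies ${\cal F}[\nu]\leq{\cal F}[\rho]$. The
minimizer is unique, so $\nu_N$ converges weakly to $\rho(\la)d\la$
almost surely.

In the chiral ensemble of \cite{AV}, with
$V_{\rm chiral}(\la^2)=2V(\la)$, the factor $he^{-V}$ is replaced by
$|\la|he^{-2V}$ and the kernel by $K(\la,\mu)+K(\la,-\mu)$. The
resulting functional is $2{\cal F}$ evaluated on the even part of $\nu$.
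The same argument shows that the even part of $\nu_N$ converges to the
same $\rho$, so the critical models carry over to the chiral case.

\end{document}
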